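# A Short Proof that FedAvg Converges for Matrix Completion with Side Information

Claude

*Autonomous unpublished manuscript*

**Abstract**

Client-specific side information lets a federated model make personalized predictions using only shared parameters. Collins, Diao, Roosta, Ding and Zhang support this idea with a theorem on inductive matrix completion: Federated Averaging (FedAvg) converges linearly in expectation, on the event that its iterates stay regular. We give a self-contained proof in three short lemmas. It needs no incoherence of the iterates and no expansion of the local updates, and it allows larger step sizes. We also examine the explicit constants in the formal version of the theorem. We recover them under a singular value bound that the original proof uses without verifying, and also without that bound once the dimensions exceed a threshold set by the condition number. An example shows that they fail if both conditions are dropped.

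## 1 Introduction

FedAvg [2] alternates between local stochastic gradient steps and averaging at a server. When clients hold different data, their local steps may drift away from the global descent direction [3]. Collins et al. [1] show that this drift does not prevent linear convergence in matrix completion with side information. This is the main theorem of their PerFedSI framework (Theorem 3.3 of [1], with explicit constants in Theorem C.4).

Their proof, the only one we know, takes seven lemmas. It expands each local gradient to third order in the step size, controls the resulting terms by incoherence, and computes second moments separately for each factor and for pairs of clients. It also carries the indicator of the regularity event through these computations. This is delicate, because the event depends on samples drawn later in the round.

We remove the indicator at the start. On the regularity event, the next loss is at most a nonnegative convex quadratic function of the next iterate. Convexity reduces the round to one client. Nonnegativity lets us drop the indicator, provided the client's gradients are evaluated at projected points. Our contributions are:

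- **A shorter proof.** One estimate for one client replaces the five lemmas on variance, drift and descent (Lemmas C.7–C.11 of [1]). We also give short proofs of the two geometric facts that it needs.
- **A stronger statement.** We use a weaker regularity event. With $d$ items, rank $r$ and side information of dimension $k\le d$, the number of rounds improves from $O(dk^{3/2}r\log(1/\epsilon))$ to $O(dk\log(1/\epsilon))$.
- **The explicit constants.** We prove Theorem C.4 of [1], with its printed step size and rate, under either of two conditions. We show that it is false without any additional condition.

Appendix A credits the ideas we borrow. Appendix B contains all proofs.

**Notations.** We write $\|\cdot\|_2$ for the spectral norm and $\sigma_j(\cdot)$ for the $j$-th largest singular value. Without a subscript, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the Euclidean (Frobenius) norm and inner product, also on pairs of matrices. The indicator of an event $\mathcal G$ is $1_{\mathcal G}$, and $[M]=\{1,\dots,M\}$.

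## 2 Federated Matrix Completion

The unknown matrix $\mathbf M_*\in\mathbb R^{d\times k}$ has rank $r$, extreme nonzero singular values $\sigma_{1,*}\ge\sigma_{r,*}$, and condition number $\kappa=\sigma_{1,*}/\sigma_{r,*}$. Client $m\in[M]$ holds side information $\mathbf z_m\in\mathbb R^k$ and observes entries of $\mathbf M_*\mathbf z_m$. Let $\mathbf Z$ have rows $\mathbf z_m^\top$, and put $\mathbf S=\mathbf Z/\sqrt M$.

A model is a pair $\mathbf W=(\mathbf U,\mathbf V)\in\mathbb R^{d\times r}\times\mathbb R^{k\times r}$, with error $\mathbf E=\mathbf U\mathbf V^\top-\mathbf M_*$. The sample, client and global losses are

$$
f_{m,i}=\tfrac12(\mathbf e_i^\top\mathbf E\mathbf z_m)^2,\qquad 
\mathcal L_m=\sum_{i=1}^d f_{m,i},\qquad 
\mathcal L=\frac1M\sum_{m=1}^M\mathcal L_m=\tfrac12\|\mathbf E\mathbf S^\top\|^2 .
$$

**Algorithm.** Fix $\mathbf W_0$. In round $t$ the server draws $C\ge1$ clients independently and uniformly. For each draw, the client $m$ starts from $\mathbf W_{t,m,0}=\mathbf W_t$ and computes

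$$
\mathbf W_{t,m,s+1}=\mathbf W_{t,m,s}-\eta\nabla f_{m,i_s}(\mathbf W_{t,m,s}),\qquad s=0,\dots,\tau-1,
$$

with fresh uniform samples $i_s\in[d]$. The next model $\mathbf W_{t+1}$ is the average of the $C$ final iterates. As in [1], runs are also defined for unselected clients, for use in the definition below.

## 3 Theoretical Analysis

We recall the hypotheses of [1]. Fix constants $c,c_z,\mu\ge1$ and $c_0>0$, and define the closed convex set

$$
\mathcal D=\{(\mathbf U,\mathbf V):\ \max(\|\mathbf U\|_2,\|\mathbf V\|_2)\le c\sqrt{\sigma_{1,*}}\}.
$$

**Definition 3.1 (Regularity).** The event $\mathcal G_T$ requires $\mathbf W_0\in\mathcal D$ and $\mathcal L(\mathbf W_0)\le c_0\sigma_{r,*}^2$. It also requires every local iterate $\mathbf W=\mathbf W_{t,m,s}$ with $0\le t<T$, $0\le s\le\tau$ and $(t,s)\ne(0,0)$ to satisfy

$$
\mathbf W\in\mathcal D,\qquad \mathcal L_m(\mathbf W)\le c\min\{\mathcal L(\mathbf W_t),\,c_0\sigma_{r,*}^2\},\tag{1}
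$$

$$
\max_i\|\mathbf e_i^\top\mathbf U\|\le\sqrt{\mu r\sigma_{1,*}/d},\qquad 
\max_i|\mathbf e_i^\top\mathbf E\mathbf z_m|\le\sqrt{\mu/d}\,\|\mathbf E\mathbf z_m\|.\tag{2}
$$

**Assumption 3.2 (Side information).** We have $c_z^{-1}\mathbf I\preceq\mathbf S^\top\mathbf S\preceq c_z\mathbf I$, and $\|\mathbf z_m\|^2\le\mu k$ for all $m$.

The constant $c_0$ is unspecified in [1]. It must be small, since otherwise a stationary point with positive loss counts as regular (Appendix B.4). Any $c_0<1/(2cc_z)$ suffices.

**Theorem 3.3 (Informal).** *Let Assumption 3.2 hold and let $c_0<1/(2cc_z)$. Suppose $\eta=O\big(\frac{1}{\tau k(1+\sqrt{k/d})}\big)$, a range that includes $\eta=O\big(\frac1{k^{3/2}r\tau}\big)$. Then there is a constant $c'>0$ such that, for all $C,T\ge1$,*

$$
\mathbb E[\mathcal L(\mathbf W_T)1_{\mathcal G_T}]\le\Big(1-\frac{c'\eta\tau}{d}\Big)^{T}\mathcal L(\mathbf W_0).
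$$

*Both $c'$ and the implied constant depend only on $c,c_0,c_z,\mu,\sigma_{1,*},\sigma_{r,*}$.*

This implies Theorem 3.3 of [1], whose exponent is $T-1$. Theorem B.1 gives the constants.

**Effect of side information.** At the largest allowed step size, $O\big((dk+\sqrt d\,k^{3/2})\log(1/\epsilon)\big)$ rounds reduce the bound by a factor $\epsilon$. For $k\le d$, the cost is thus linear in the dimension of the side information, with no separate factor of $r$.

**Conclusion.** Linear convergence of FedAvg in this model needs only bounded factors during each round and a small global loss at its start. Like [1], we bound the loss on a regularity event and do not estimate the probability of that event.

## A Related Work

**Matrix completion.** The closest work is [1], which adapts the smoothness and Polyak–Łojasiewicz (PL) lemmas of Jin et al. [4]. Tracking the loss multiplied by an indicator also appears in [4]. Our Lemma B.4 shortens the argument of [1, Lemma C.5] and keeps its idea of splitting the residual along the column space of $\mathbf U$. For centralized inductive matrix completion, see [5, 6].

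**Stochastic and local descent.** Combining a quadratic upper bound with a PL inequality goes back to Polyak; see [7]. Bounding the gradient noise by the loss is used in [4, 8]. Comparing local gradients with those at the start of the round is standard [3]. Local SGD is analyzed under a PL condition in [9] and under interpolation in [10]. The latter also reports a linear rate, due to Maralappanavar et al., when both hold.

The theorems of [9, 10] do not apply directly here, since $\mathcal L$ is not globally smooth and has a nonoptimal stationary point. Even ignoring this, inserting the constants of Appendix B into the step size of [10, Theorem 2] gives $\eta\tau$ of order $1/(dk^2)$.

**Localization.** Stopping times handle local hypotheses for SGD in [11]. We instead modify the gradient field outside $\mathcal D$, a familiar truncation device for differential equations. Our contribution is to combine this with a nonnegative quadratic bound, which removes both the event and the server average from the calculation.

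## B Convergence of FedAvg

### B.1 Further Background

Our $\mathcal G_T$ is the event $\mathcal G_{T-1,\tau}$ of [1]. We resolve three notational inconsistencies there as its own text and proof do. The index ranges are those of the paragraph after its Definition 3.1. The initial norm bound is $c\sqrt{\sigma_{1,*}}$, as in its Lemma C.6. The client loss has the factor $\frac12$ of its equation (10).

The matrix $\mathbf N=\mathbf M_*\mathbf S^\top$ has rank $r$, and $\sigma_r(\mathbf N)\ge\sigma_{r,*}/\sqrt{c_z}$. Let the columns of $\mathbf Y_*\in\mathbb R^{M\times r}$ be an orthonormal basis of its row space. Define

$$
\Gamma(\mathbf W)=2\min\big\{\sigma_r(\mathbf Y_*^\top\mathbf S\mathbf V)^2,\ \sigma_k(\mathbf S)^2\sigma_r(\mathbf U)^2\big\},
$$

which will be a PL constant at $\mathbf W$. We also set

$$
\alpha=4c^2\sigma_{1,*}c_z,\qquad \beta=4c^2\sigma_{1,*}\mu k,\qquad 
\theta=1-\sqrt{2cc_0c_z},\qquad \gamma_0=\frac{2\theta^2\sigma_{r,*}^2}{c^2c_z^3\sigma_{1,*}}.
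$$

### B.2 Proof Sketch

Let $h=\eta\tau$, and let $\ell$ be the loss at the start of a round. A sampled gradient there has mean square at most $\beta\ell/d$. So a client whose gradients are evaluated inside $\mathcal D$ moves by $O(h\sqrt{\beta\ell/d})$ in root mean square. This one estimate bounds both the drift term and the second-order term by a multiple of $h^2\ell/d$. The first-order decrease is at least $\Gamma h\ell/d$, and it dominates for small $h$.

### B.3 Formal Theorem Statement and Proof

Let $\mathcal H_T(\gamma)$ be the event that, in every round $t<T$, we have $\Gamma(\mathbf W_t)\ge\gamma$ and the local iterates $s=0,\dots,\tau$ of the selected clients lie in $\mathcal D$.

**Theorem B.1 (Formal).** *Let Assumption 3.2 hold, let $0<\gamma\le4\sigma_{1,*}$, and suppose*

$$
\eta\tau\le\frac{\gamma}{64c^4c_z\sigma_{1,*}^2\,\mu k\,(1+\sqrt{\mu k/d})}.\tag{3}
$$

*Then, for all $C,T\ge1$,*

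$$
\mathbb E[\mathcal L(\mathbf W_T)1_{\mathcal H_T(\gamma)}]\le\Big(1-\frac{\gamma\eta\tau}{2d}\Big)^T\mathcal L(\mathbf W_0).\tag{4}
$$

*If $\theta>0$, then $\mathcal G_T\subseteq\mathcal H_T(\gamma_0)$. Hence Theorem 3.3 holds with $c'=\gamma_0/2$.*

**Corollary B.2 (The constants of [1, Theorem C.4]).** *Let Assumption 3.2 hold, put $\gamma_1=\sigma_{r,*}/(cc_z^3)$, and suppose*

$$
\eta\le\frac{\sigma_{r,*}}{132k^{3/2}r\tau\mu^2\sigma_{1,*}^2c^5c_z^4}.
$$

*Assume one of the following:*

*(a) on $\mathcal G_T$, we have $\Gamma(\mathbf W_t)\ge\gamma_1$ for all $t<T$;*

*(b) $\theta>0$ and $\min(d,k)\ge(c\kappa/(2\theta^2))^2$.*

*Then*

$$
\mathbb E[\mathcal L(\mathbf W_T)1_{\mathcal G_T}]\le\Big(1-\frac{\eta\tau\sigma_{r,*}}{2cc_z^3dk}\Big)^T\mathcal L(\mathbf W_0).
$$

*In case (a), the factor $k$ can be deleted from the rate.*

Condition (a) is already used in the proof of [1]. The coefficient in its equation (20) is at most $\Gamma/2$, and its equation (21) takes that coefficient to be at least $\gamma_1$. The resulting bound is then applied at every global iterate. Appendix B.4 shows that regularity alone does not justify this.

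**Lemma B.3 (Smoothness).** *Let $(\varphi,\lambda)$ be $(\mathcal L,\alpha)$, $(\mathcal L_m,\beta)$ or $(f_{m,i},\beta)$. On $\mathcal D$, the gradient $\nabla\varphi$ is $\lambda$-Lipschitz and $\|\nabla\varphi\|^2\le\lambda\varphi$.*

*Proof.* Write $\varphi=\frac12\|\mathbf R\|^2$ with $\mathbf R=\mathbf A\mathbf E\mathbf B^\top$, where $(\mathbf A,\mathbf B)$ is $(\mathbf I,\mathbf S)$, $(\mathbf I,\mathbf z_m^\top)$ or $(\mathbf e_i^\top,\mathbf z_m^\top)$. In each case $\|\mathbf A\|_2=1$ and $4c^2\sigma_{1,*}\|\mathbf B\|_2^2\le\lambda$.

Differentiate at a point of $\mathcal D$ along a line with unit direction $(\dot{\mathbf U},\dot{\mathbf V})$. Then $\mathbf R'=\mathbf A(\dot{\mathbf U}\mathbf V^\top+\mathbf U\dot{\mathbf V}^\top)\mathbf B^\top$ and $\mathbf R''=2\mathbf A\dot{\mathbf U}\dot{\mathbf V}^\top\mathbf B^\top$. Since $2\|\dot{\mathbf U}\|\|\dot{\mathbf V}\|\le1$ and $\|\mathbf E\|_2\le2c^2\sigma_{1,*}$,

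$$
\|\mathbf R'\|^2\le c^2\sigma_{1,*}\|\mathbf B\|_2^2(\|\dot{\mathbf U}\|+\|\dot{\mathbf V}\|)^2\le\tfrac\lambda2,
$$

$$
|\langle\mathbf R,\mathbf R''\rangle|=2|\langle\mathbf A^\top\mathbf R\mathbf B\dot{\mathbf V},\dot{\mathbf U}\rangle|\le\|\mathbf E\|_2\|\mathbf B\|_2^2\le\tfrac\lambda2 .
$$

Thus $(\varphi')^2=\langle\mathbf R,\mathbf R'\rangle^2\le\lambda\varphi$ and $|\varphi''|\le\|\mathbf R'\|^2+|\langle\mathbf R,\mathbf R''\rangle|\le\lambda$. Both claims follow because the direction is arbitrary and $\mathcal D$ is convex. □

**Lemma B.4 (PL inequality).** *Every $\mathbf W$ satisfies $\|\nabla\mathcal L(\mathbf W)\|^2\ge\Gamma(\mathbf W)\mathcal L(\mathbf W)$. If $\theta>0$, $\mathbf W\in\mathcal D$ and $\mathcal L(\mathbf W)\le cc_0\sigma_{r,*}^2$, then $\Gamma(\mathbf W)\ge\gamma_0$.*

*Proof.* Put $\mathbf R=\mathbf E\mathbf S^\top$ and $\mathbf K=\mathbf Y_*^\top\mathbf S\mathbf V$. Let $\mathbf P$ be the orthogonal projector onto the column space of $\mathbf U$. The columns of $\mathbf R^\top$ lie in the column space of $\mathbf S$, so

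$$
\|\nabla_{\mathbf V}\mathcal L\|=\|\mathbf S^\top\mathbf R^\top\mathbf U\|\ge\sigma_k(\mathbf S)\,\sigma_r(\mathbf U)\,\|\mathbf P\mathbf R\|.
$$

The matrix $(\mathbf I-\mathbf P)\mathbf R=-(\mathbf I-\mathbf P)\mathbf N$ is unchanged by right multiplication by $\mathbf Y_*\mathbf Y_*^\top$, so

$$
\|\nabla_{\mathbf U}\mathcal L\|=\|\mathbf R\mathbf S\mathbf V\|\ge\|(\mathbf I-\mathbf P)\mathbf R\mathbf Y_*\mathbf K\|\ge\sigma_r(\mathbf K)\,\|(\mathbf I-\mathbf P)\mathbf R\|.
$$

Squaring and adding proves the first claim.

For the second, note that $\mathbf U\mathbf K^\top=(\mathbf N+\mathbf R)\mathbf Y_*$. Therefore

$$
\min\{\|\mathbf U\|_2\,\sigma_r(\mathbf K),\ \sigma_r(\mathbf U)\|\mathbf K\|_2\}\ge\sigma_r(\mathbf U\mathbf K^\top)\ge\sigma_r(\mathbf N)-\|\mathbf R\|\ge\frac{\theta\sigma_{r,*}}{\sqrt{c_z}} .
$$

Now use $\|\mathbf U\|_2^2\le c^2\sigma_{1,*}$, $\|\mathbf K\|_2^2\le c^2c_z\sigma_{1,*}$ and $\sigma_k(\mathbf S)^2\ge1/c_z$. □

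**Lemma B.5 (One round).** *Let $h=\eta\tau\le1/(2\beta)$. Run one round from a fixed $\mathbf W\in\mathcal D$, with output $\mathbf W^+$. Put $\ell=\mathcal L(\mathbf W)$ and $\mathbf g=\nabla\mathcal L(\mathbf W)$. Let $\mathcal A$ be the event that all local iterates of the selected clients lie in $\mathcal D$. Then*

$$
\mathbb E[\mathcal L(\mathbf W^+)1_{\mathcal A}]\le\ell-\frac hd\|\mathbf g\|^2+2\alpha\beta\Big(1+\sqrt{\tfrac{\beta}{\alpha d}}\Big)\frac{h^2\ell}{d}.
$$

*Proof.* **Reduction to one client.** Consider the convex quadratic

$$
Q(\mathbf X)=\ell+\langle\mathbf g,\mathbf X-\mathbf W\rangle+\tfrac\alpha2\|\mathbf X-\mathbf W\|^2 .
$$

By Lemma B.3, $\mathcal L\le Q$ on $\mathcal D$, and $Q\ge\ell-\|\mathbf g\|^2/(2\alpha)\ge0$ everywhere.

Let $\Pi$ be the Euclidean projection onto $\mathcal D$. To each of the $C$ runs, attach an auxiliary run with the same client $m$ and the same samples:

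$$
\mathbf X_0=\mathbf W,\qquad \mathbf X_{s+1}=\mathbf X_s-\eta\mathbf G_s,\qquad \mathbf G_s=\nabla f_{m,i_s}(\Pi\mathbf X_s).
$$

On $\mathcal A$ the auxiliary and actual runs coincide. Then $\mathbf W^+$ is the average of the endpoints $\mathbf X^{(1)}_\tau,\dots,\mathbf X^{(C)}_\tau$, and it lies in $\mathcal D$. Hence

$$
\mathcal L(\mathbf W^+)1_{\mathcal A}\le\frac1C\sum_{j=1}^CQ(\mathbf X^{(j)}_\tau).
$$

This holds on $\mathcal A$ by convexity, and off $\mathcal A$ because $Q\ge0$. The auxiliary runs are identically distributed, so it suffices to bound $\mathbb E\,Q(\mathbf X_\tau)$ for one uniformly drawn client.

**The estimate for one client.** Let $\delta=\max_{s\le\tau}(\mathbb E\|\mathbf X_s-\mathbf W\|^2)^{1/2}$, which is finite because there are finitely many outcomes. Since $\|\Pi\mathbf X_s-\mathbf W\|\le\|\mathbf X_s-\mathbf W\|$, Lemma B.3 gives

$$
\|\mathbf G_s\|\le\sqrt{\beta f_{m,i_s}(\mathbf W)}+\beta\|\mathbf X_s-\mathbf W\|.
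$$

We have $\mathbb E f_{m,i_s}(\mathbf W)=\ell/d$. Summing over at most $\tau$ steps, the triangle inequality in $L^2$ yields $\delta\le h(\sqrt{\beta\ell/d}+\beta\delta)$. As $h\beta\le\frac12$,

$$
\delta\le2h\sqrt{\beta\ell/d}.\tag{5}
$$

The sample $i_s$ is independent of $(m,\mathbf X_s)$, and $\mathbf g=\mathbb E\nabla\mathcal L_m(\mathbf W)$. Therefore

$$
\Big\|\mathbb E\mathbf G_s-\frac{\mathbf g}d\Big\|=\frac1d\big\|\mathbb E[\nabla\mathcal L_m(\Pi\mathbf X_s)-\nabla\mathcal L_m(\mathbf W)]\big\|\le\frac{\beta\delta}d .
$$

Since $\mathbf X_\tau-\mathbf W=-\eta\sum_{s<\tau}\mathbf G_s$, it follows that

$$
\mathbb E\,Q(\mathbf X_\tau)\le\ell-\frac hd\|\mathbf g\|^2+\frac hd\beta\delta\|\mathbf g\|+\frac\alpha2\delta^2 .
$$

Substituting (5) and $\|\mathbf g\|\le\sqrt{\alpha\ell}$ proves the lemma. □

*Proof of Theorem B.1.* Condition (3) reads $4\alpha\beta(1+\sqrt{\mu k/d})\,h\le\gamma$. Since $\gamma\le\min(\alpha,\beta)$, it gives $h\gamma\le h\beta\le\frac14$. Since $\beta/\alpha\le\mu k$, it also bounds the last term of Lemma B.5 by $\gamma h\ell/(2d)$.

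Write $\mathcal H_t=\mathcal H_t(\gamma)$, and let $\mathbb E_t$ denote expectation given the rounds before $t$. If $\mathcal H_t$ fails, or $\mathbf W_t\notin\mathcal D$, or $\Gamma(\mathbf W_t)<\gamma$, then $1_{\mathcal H_{t+1}}=0$. Otherwise Lemma B.5 applies, and Lemma B.4 gives $\|\mathbf g\|^2\ge\gamma\ell$. In both cases,

$$
\mathbb E_t[\mathcal L(\mathbf W_{t+1})1_{\mathcal H_{t+1}}]\le\Big(1-\frac{\gamma h}{2d}\Big)\mathcal L(\mathbf W_t)1_{\mathcal H_t}.
$$

Taking expectations and iterating proves (4).

On $\mathcal G_T$ we have $\mathcal L(\mathbf W_t)\le cc_0\sigma_{r,*}^2$ for all $t<T$. For $t=0$ this follows from the definition, and for $t\ge1$ from averaging (1) over $m$ at $s=0$. If $\theta>0$, Lemma B.4 thus gives $\mathcal G_T\subseteq\mathcal H_T(\gamma_0)$. The choice $\gamma=\gamma_0$ is allowed because $\gamma_0\le2\sigma_{1,*}$. □

*Proof of Corollary B.2.* Take $\gamma=\gamma_1/q$, with $q=1$ in case (a) and $q=c\kappa/(2\theta^2)$ in case (b). In case (b) this gives $\gamma=\gamma_0$. In both cases $\mathcal G_T\subseteq\mathcal H_T(\gamma)$ and $q\le\sqrt{\min(d,k)}$. Hence

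$$
64q\,\mu k\,(1+\sqrt{\mu k/d})\le128(\mu k)^{3/2}\le132\mu^2k^{3/2}r,
$$

so the assumed step size satisfies (3). Now apply (4) and use $\gamma\ge\gamma_1/k$. □

### B.4 Why the constants need care

The two examples below are not used in the proof. In both, $k=3$, $M=8$, and the $\mathbf z_m$ are the vectors of $\{\pm1\}^3$. Assumption 3.2 then holds with $c_z=1$ and $\mu=2$. Let $d$ be even, and let $\mathbf O\in\mathbb R^{d\times2}$ have orthonormal columns $\mathbf o_1,\mathbf o_2$ with entries $\pm1/\sqrt d$.

**The constant $c_0$ must be small.** Take $r=1$, $\mathbf M_*=\mathbf o_1\mathbf e_1^\top$ and $\mathbf W_0=0$. Every sampled gradient vanishes, so $\mathcal L_m=\mathcal L=\frac12$ at all iterates. If $c_0\ge\frac12$, then $\mathcal G_T$ holds surely for every $T$, yet the loss never decreases.

**The rate must involve the condition number.** Fix any $c>1$ and $c_0>0$. For small $\varepsilon>0$, take $r=2$ and

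$$
\mathbf M_*=\mathbf O\begin{pmatrix}1&0&0\\0&\varepsilon&0\end{pmatrix},\qquad 
\mathbf U_0=\mathbf O\begin{pmatrix}1&0\\0&\varepsilon\end{pmatrix},\qquad 
\mathbf V_0^\top=\begin{pmatrix}1&0&0\\0&1&\varepsilon\end{pmatrix}.
$$

Then $\sigma_{1,*}=1$ and $\sigma_{r,*}=\varepsilon$. At $\mathbf W_0$ we have

$$
\mathbf E=\varepsilon^2\mathbf o_2\mathbf e_3^\top,\qquad 
\mathcal L_m=\mathcal L=\varepsilon^4/2,\qquad 
\|\nabla\mathcal L\|^2=2\varepsilon^6=4\varepsilon^2\mathcal L .
$$

For small $\varepsilon$, every inequality in Definition 3.1 holds strictly at $\mathbf W_0$. Fix such an $\varepsilon$, fix $\tau$ and $C$, and let $\eta\to0$. The first two rounds have finitely many outcomes, and all their iterates equal $\mathbf W_0+O(\eta)$. So $\mathcal G_2$ holds surely for small $\eta$.

Moreover, $\mathbb E\mathbf W_2=\mathbf W_0-\frac{2\eta\tau}d\nabla\mathcal L(\mathbf W_0)+O(\eta^2)$. Taylor's theorem gives

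$$
\mathbb E[\mathcal L(\mathbf W_2)1_{\mathcal G_2}]=\Big(1-\frac{8\varepsilon^2\eta\tau}{d}+O(\eta^2)\Big)\mathcal L(\mathbf W_0).
$$

A bound $(1-c'\eta\tau/d)^{T-1}\mathcal L(\mathbf W_0)$ that holds for all small $\eta$ must therefore have $c'\le8\varepsilon^2=8\sigma_{r,*}^2/\sigma_{1,*}$. Theorem C.4 of [1] asserts $c'=\varepsilon/(6c)$, which violates this once $\varepsilon<1/(48c)$. Thus conditions (a) and (b) of Corollary B.2 cannot both be dropped, and the dependence of $\gamma_0$ on the singular values of $\mathbf M_*$ has the correct order.
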